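# Short Proofs of the CG/RCD Phase Diagram and the QRCP Obstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Liu, He and Dong recently proved two theorems on problems from a Simons workshop. The first is a phase diagram comparing conjugate gradient (CG) with randomized coordinate descent (RCD), for eigenvalues $j^{-p}$, a uniformly random solution, and fixed exponent and tolerance. The second shows that QR with column pivoting (QRCP) can select a badly conditioned submatrix from a matrix with orthonormal rows and coherence arbitrarily close to one. We give short, elementary proofs of both theorems in full. The phase diagram follows from a telescoping identity for random projections, Markov's polynomial inequality, and two variance estimates. For $p<1$ and tolerances below the CG floor, the argument also improves the sublogarithmic rate to a power of the dimension. The QRCP example consists of one triangular matrix and repeated copies of one matrix square root. All statements concern exact arithmetic.

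## 1 Introduction

The collection [1] poses concrete questions about standard algorithms of numerical linear algebra. *Problem 2.4* asks how CG compares with RCD on power-law spectra. *Problem 4.3* asks whether QRCP finds a well-conditioned submatrix when its input has orthonormal rows. Chen, Liu, He and Dong [2] addressed both, with a phase diagram for the first and a counterexample for the second.

Their proof of the phase diagram, however, needs different machinery in almost every regime. It uses a Hilbert-space limit for $p>1$, Hilbert matrices and matrix concentration for $p=1$, and several kinds of Schur-complement asymptotics for $p<1$. Their counterexample is assembled from four different blocks.

In this paper we prove both theorems without that machinery, and without assuming any result of [2]. Beyond basic linear algebra and probability, we quote only the minimizing property of CG and Markov's inequality for polynomials.

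**Contributions.**

1. One five-line estimate (Lemma 3) gives every upper bound needed for RCD. It settles all $p\ge1$ with no analysis of CG.
2. For $p<1$, one argument treats every tolerance below the CG floor. One family of test polynomials treats every tolerance at or above it. The resulting Theorem 1 contains the phase diagram of [2] and improves its rates for $p\le 1$.
3. A two-block construction proves the QRCP obstruction (Theorem 2) with $O(k^2)$ columns in place of order $k^3$, for each fixed coherence bound greater than one.

Section 2 credits earlier work, and Section 3 sets up the two iterative methods. Section 4 states the theorems and explains the proofs. Section 5 discusses their scope. The complete proofs are in Appendices A and B.

## 2 Related work

**The two theorems.** The phase diagram, including the floor $F(p)$ and the critical subbands, is due to [2], as is the bounded-coherence obstruction. We retain three ideas from their proofs:

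- the support argument bounding RCD from below (Proposition 5);
- compactness for polynomials of fixed degree (Step 1 of Proposition 6);
- the plan of prescribing a triangular pivot block and completing it with short columns.

**Random projections.** RCD was analyzed by Leventhal and Lewis [3], and the formula for its mean iterate is standard [4]. Telescoping Frobenius norms of random projection products appears in Evron et al. [5, Theorem 13], who obtain a bound proportional to dimension divided by time. De Sa et al. [6] use the same decrement identity for power-law spectra. Lemma 3 combines it with time reversal and Jensen's inequality, so that the dimension is replaced by a sum that adapts to the spectrum.

**Residual polynomials.** Velikanov and Yarotsky [7] study CG under power-law spectral conditions. Passing from a grid to an interval by Markov's inequality is a device of Ehlich and Zeller [8] and Rivlin and Cheney [9]. Adding factors to a residual polynomial to suppress outlying eigenvalues is also classical [10].

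**Column pivoting.** QRCP is due to Businger and Golub [11]. Our triangular block is a variant of Kahan's example [12]. Other pivoting rules behave well on matrices with orthonormal rows; see Damle [13].

## 3 Framework

Let $A\in\mathbb C^{n\times n}$ be positive definite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and trace $H$. Both methods solve $Ax=b$ from $x_0=0$. The error of an iterate is its squared distance from the solution in the norm $\|v\|_A^2=v^*Av$.

### 3.1 Gaussian solutions

Rescaling the solution does not change relative errors. A uniformly random unit solution may therefore be replaced by a standard complex Gaussian vector $g$. The squared moduli $E_1,\dots,E_n$ of its coordinates in an eigenbasis of $A$ are independent exponential variables with mean and variance one. The initial error is
$$V_0=\sum_j\lambda_jE_j .$$
For any fixed Hermitian $B$, diagonalization shows that $g^*Bg$ has mean $\operatorname{tr}B$ and variance $\operatorname{tr}B^2$.

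### 3.2 RCD as a product of projections

RCD draws independent indices $i_t$, independently of $g$, with $\mathbb P(i_t=i)=A_{ii}/H$. It then sets
$$x_{t+1}=x_t+\frac{(b-Ax_t)_{i_t}}{A_{i_ti_t}}\,\mathbf e_{i_t}.$$
Put $w_t=A^{1/2}(g-x_t)$ and $v_t=A^{1/2}\mathbf e_{i_t}/\sqrt{A_{i_ti_t}}$. The $v_t$ are i.i.d. unit vectors, and
$$w_{t+1}=(I-v_tv_t^*)\,w_t,\qquad \mathbb E\,v_tv_t^*=A/H. \tag{1}$$
In particular, the error $V_t=\|w_t\|^2$ is nonincreasing.

### 3.3 CG and polynomials

Let $\mathcal P_d$ be the set of real polynomials $q$ with $\deg q\le d$ and $q(0)=1$. The $d$-th CG iterate minimizes the error over $\operatorname{span}\{b,\dots,A^{d-1}b\}$ [14]. Its error is therefore
$$\min_{q\in\mathcal P_d}\ \sum_j\lambda_jE_j\,q(\lambda_j)^2. \tag{2}$$
Real coefficients suffice, because taking the real part of $q$ cannot increase the sum.

We also use Markov's polynomial inequality [15, Section 5.1]. Every real polynomial $f$ of degree at most $d$ satisfies
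$$\max_{[0,R]}|f'|\le\frac{2d^2}{R}\max_{[0,R]}|f|. \tag{3}$$

## 4 The problems and their resolutions

### 4.1 Overview

| Case | Method in [2] | Method here |
|---|---|---|
| $p>1$ | Hilbert-space limit, projection-product theorem | Lemma 3 |
| $p=1$ | Hilbert matrices, leverage bounds, matrix Chernoff | Lemma 3 |
| $p<1$, below the floor | Schur and Vandermonde bounds, separate endpoint analysis | Markov's inequality (3) |
| $p<1/3$, at the floor | Limit laws for Schur complements, by subband | One mean and one variance |
| QRCP | Four blocks, with cross-term cancellation | Two blocks |

### 4.2 Problem I: CG versus RCD

**Background.** Fix $p>0$ and $\epsilon\in(0,1)$. Let
$$A=U\operatorname{diag}(1^{-p},\dots,n^{-p})\,U^*,\qquad b=Az,$$
where $U$ is Haar unitary and $z$ is an independent uniform complex unit vector. Let $T_{\rm CG}$ and $T_{\rm RCD}$ be the first steps at which the respective errors are at most $\epsilon$ times the initial error. Counting $n$ coordinate updates as one CG step leads to the ratio
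$$\rho_n=\frac{T_{\rm RCD}/n}{T_{\rm CG}}.$$

For $0<p<1$, define the probability measure $\nu(dy)=\frac{1-p}{p}\,y^{-1/p}\,dy$ on $[1,\infty)$. Set
$$K=K(p)=\max\{k\ge0:(2k+1)p<1\},\qquad F=F(p)=\min_{r\in\mathcal P_K}\int r^2\,d\nu .$$
A nonzero polynomial lies in $L^2(\nu)$ exactly when its degree is at most $K$. We call $F$ the CG floor. For $1/3\le p<1$ we have $K=0$ and $F=1$.

**Theorem 1 (CG/RCD phase diagram).** *Fix $p>0$ and $\epsilon\in(0,1)$. As $n\to\infty$, we have $\rho_n\to0$ in probability in the following regimes.*

| Regime | Bound |
|---|---|
| $p>1$ | $\rho_n=O_{\mathbb P}(1/n)$ |
| $p=1$ | $\rho_n=O_{\mathbb P}(1/a_n)$ for every deterministic $a_n\to\infty$ with $\log a_n=o(\log n)$ |
| $0<p<1$ and $\epsilon<F(p)$ | $\rho_n=O_{\mathbb P}(n^{-\beta})$ for every $0<\beta<\frac{p}{2+2p}$ |

*The last row covers every $\epsilon$ when $1/3\le p<1$. For $0<p<1/3$ we have $0<F(p)<1$, and the remaining cases are as follows.*

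1. *If $\epsilon>F(p)$, then $\mathbb P(\rho_n>\eta)\to1$ for some $\eta>0$.*
2. *If $\epsilon=F(p)$, then for every $\delta\in(0,1)$ there is $\eta>0$ with $\liminf_n\mathbb P(\rho_n>\eta)\ge1-\delta$.*
3. *If $\epsilon=F(p)$ and $\frac1{2K+3}\le p\le\frac1{2K+2}$ for an integer $K\ge1$, then $\mathbb P(\rho_n>\eta)\to1$ for some $\eta>0$.*

This contains Theorem 1 of [2]. There the bound at $p=1$ is $O_{\mathbb P}(\log n/a_n)$. The bound for $p<1$ is $O_{\mathbb P}(1/b_n)$, for $b_n\to\infty$ with $b_n\log(1+b_n)=o(\log n)$, and such $b_n$ are $o(n^\beta)$. Item 2 is stated there with some positive probability in place of $1-\delta$.

#### 4.2.1 Proof sketch

First, the expected RCD error at time $t$ is at most $\sum_j\min(H/t,2\lambda_j)$. So RCD stops within $O_{\mathbb P}(m)$ steps whenever the top $m$ eigenvalues carry all but a vanishing fraction of the trace. This settles $p\ge1$. For $p<1$, RCD needs order $n$ steps.

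Second, suppose a CG polynomial of degree at most $n^\beta$ reaches the tolerance. After rescaling the spectrum, it is polynomially bounded on a long interval. Each differentiation gains a negative power of $n$, by (3). Near the origin the polynomial is thus close to a Taylor polynomial of fixed degree, which cannot go below $F$.

Third, at the floor we multiply the polynomial attaining $F$ by $(1-\lambda)^\ell$. One such factor lowers the mean error by at least a constant times $\sum_{j\lesssim n} j^{-(2K+2)p}$, in units of the fluctuation scale. This series diverges exactly when $p\le1/(2K+2)$, which explains item 3. Taking more factors gives item 2.

### 4.3 Problem II: QRCP orthonormal selection

**Background.** Let $Q\in\mathbb R^{n\times k}$ satisfy $Q^TQ=I_k$. QRCP on $Q^T$ repeatedly chooses the column farthest from the span of those already chosen. Let $M$ be the $k\times k$ submatrix of $Q$ formed by the selected rows. The question is whether $\|M^{-1}\|_2$ stays within the scale $\sqrt{k(n-k+1)}$. The coherence of $Q$ is
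$$\mu(Q)=\frac nk\max_i\|Q(i,:)\|_2^2 .$$

**Theorem 2 (Bounded-coherence obstruction).** *Let $H_*>1$, $B>0$ and $e\ge0$. For every sufficiently large $k$ there are $n$ with $k<n<H_*k^2$ and $Q\in\mathbb R^{n\times k}$ with $Q^TQ=I_k$ such that QRCP on $Q^T$ meets no ties, $M$ is nonsingular, and*
$$\mu(Q)<H_*,\qquad \frac{\|M^{-1}\|_2}{\sqrt{k(n-k+1)}}>Bk^e .$$

Since $k$ may exceed any prescribed bound, this contains Theorem 2 of [2].

#### 4.3.1 Proof sketch

Take an upper triangular $R$ with diagonal entries close to one and all entries above the diagonal equal to $-c$, where $c\asymp k^{-1/2}$. Its inverse has norm $\exp(\Omega(\sqrt k))$. Append to $R/\sqrt k$ many scaled copies of $(I-RR^T/k)^{1/2}$. This makes the rows orthonormal in one step. With slightly more than $k$ copies, the new columns are too short to be selected, and the coherence stays close to one.

## 5 Discussion

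The proof of Theorem 1 conditions on $U$, and none of its estimates depends on $U$. The theorem therefore holds for any eigenvector matrix independent of $z$.

A power rate for $p<1$ was considered in [2] and left unproved for lack of a polynomial lower bound on $T_{\rm CG}$. Proposition 6 supplies that bound below the floor. We do not claim that its exponent is optimal, and we do not treat varying $p$ or $\epsilon$, or rounding errors.

## References

1. N. Amsel et al. *Linear systems and eigenvalue problems: open questions from a Simons workshop.* arXiv:2602.05394, 2026.
2. L. Chen, Z. Liu, W. He and B. Dong. *Iteris: agentic research loops for computational mathematics.* arXiv:2606.02484, 2026.
3. D. Leventhal and A. S. Lewis. Randomized methods for linear constraints: convergence rates and conditioning. *Math. Oper. Res.* 35 (2010), 641–654.
4. R. M. Gower and P. Richtárik. Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.* 36 (2015), 1660–1690.
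5. I. Evron, E. Moroshko, R. Ward, N. Srebro and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022. arXiv:2205.09588.
6. C. De Sa, T. D. Ahle, Y. Bulatov and C. Ré. *Stochastic optimization under power-law spectra: tight bounds and shuffling analysis.* arXiv:2609.36271, 2026.
7. M. Velikanov and D. Yarotsky. Tight convergence rate bounds for optimization under power law spectral conditions. *J. Mach. Learn. Res.* 25(81) (2024), 1–78.
8. H. Ehlich and K. Zeller. Schwankung von Polynomen zwischen Gitterpunkten. *Math. Z.* 86 (1964), 41–44.
9. T. J. Rivlin and E. W. Cheney. A comparison of uniform approximations on an interval and a finite subset thereof. *SIAM J. Numer. Anal.* 3 (1966), 311–320.
10. O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.* 48 (1986), 499–523.
11. P. Businger and G. H. Golub. Linear least squares solutions by Householder transformations. *Numer. Math.* 7 (1965), 269–276.
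12. W. Kahan. Numerical linear algebra. *Canad. Math. Bull.* 9 (1966), 757–801.
13. A. Damle. *Computing strong rank-revealing factorizations for matrices with orthonormal rows.* arXiv:2607.13532, 2026.
14. Y. Saad. *Iterative Methods for Sparse Linear Systems*, 2nd ed. SIAM, 2003.
15. P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities.* Springer, 1995.

## Appendix A. Proof details for CG versus RCD

We condition on $U$ and use the notation of Section 3 with $\lambda_j=j^{-p}$. "With high probability" means with probability tending to one.

The initial error $V_0$ has mean $H$ and variance $\sum_j\lambda_j^2\le H$. For $p\le1$ we have $H\to\infty$, so $V_0/H\to1$ in probability. For $p>1$, the trace $H$ is bounded and $V_0\ge E_1$. Thus $H/V_0=O_{\mathbb P}(1)$ for every $p$.

### A.1 Bounds for RCD

**Lemma 3 (Expected error).** *For any positive definite $A$, a standard Gaussian solution, and $t\ge1$,*
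$$\mathbb E V_t\le\sum_{j=1}^n\min\{H/t,\ 2\lambda_j\}.$$

*Proof.* Let $\Pi_t=(I-v_{t-1}v_{t-1}^*)\cdots(I-v_0v_0^*)$, so that $w_t=\Pi_tA^{1/2}g$. The factors are Hermitian and i.i.d., so $\Pi_t^*$ has the same law as $\Pi_t$. Pythagoras' theorem and (1) give
$$\mathbb E\|\Pi_t\|_F^2-\mathbb E\|\Pi_{t+1}\|_F^2=\mathbb E\|v_t^*\Pi_t\|^2=\frac{\mathbb E\operatorname{tr}(\Pi_t^*A\Pi_t)}H=\frac{\mathbb E\operatorname{tr}(\Pi_tA\Pi_t^*)}H=\frac{\mathbb EV_t}H .$$
Sum this identity over the first $t$ steps. Monotonicity of $V_t$, Jensen's inequality, and $\mathbb E\Pi_t=(I-A/H)^t$ yield
$$\frac tH\,\mathbb EV_t\le n-\mathbb E\|\Pi_t\|_F^2\le n-\|\mathbb E\Pi_t\|_F^2=\sum_j\Big[1-\Big(1-\frac{\lambda_j}H\Big)^{2t}\Big]\le\sum_j\min\Big\{1,\frac{2t\lambda_j}H\Big\}.\qquad\square$$

**Proposition 4 (RCD upper bounds).** *The time $T_{\rm RCD}$ is $O_{\mathbb P}(n)$ for $p<1$, is $O_{\mathbb P}(n/a_n)$ for $p=1$ with $a_n$ as in Theorem 1, and is $O_{\mathbb P}(1)$ for $p>1$.*

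*Proof.* Put $\tau_m=H^{-1}\sum_{m<j\le n}\lambda_j$. Lemma 3 gives $\mathbb EV_t/H\le m/t+2\tau_m$. Given $\delta>0$, choose $\kappa>0$ with $\mathbb P(V_0<\kappa H)\le\delta$ for all large $n$. For positive integers $N$ and $m$,
$$\mathbb P(T_{\rm RCD}>Nm)\le\delta+\mathbb P(V_{Nm}>\epsilon\kappa H)\le\delta+\frac{1/N+2\tau_m}{\epsilon\kappa}.$$
Take $N$ to be a large constant, and choose $m$ as follows.

- For $p<1$, take $m=n$, so that $\tau_m=0$.
- For $p=1$, take $m=\lceil n/a_n\rceil$. For large $n$ we have $m\le 2n/a_n$ and $\tau_m\le\log a_n/\log n\to0$.
- For $p>1$, take $m$ to be a large constant, using $\tau_m\le\sum_{j>m}j^{-p}$.

In each case the probability is at most $2\delta$ for large $n$. $\square$

**Proposition 5 (RCD lower bound).** *If $p<1$ and $\eta_0>0$ satisfies $\eta_0^{1-p}<1-\epsilon$, then $T_{\rm RCD}>\eta_0n$ with high probability.*

*Proof.* Let $t=\lfloor\eta_0n\rfloor$, and let $W$ be the orthogonal projection onto the span of $v_0,\dots,v_{t-1}$. By (1), $(I-W)w_t=(I-W)w_0$. Hence
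$$V_t\ge V_0-g^*Bg,\qquad B=A^{1/2}WA^{1/2}.$$
The matrix $B$ is independent of $g$, has rank at most $t$, and satisfies $0\preceq B\preceq A\preceq I$. Therefore
$$\operatorname{tr}B\le\lambda_1+\dots+\lambda_t=(\eta_0^{1-p}+o(1))H,\qquad \operatorname{tr}B^2\le H .$$
Chebyshev's inequality, conditionally on $B$, gives $g^*Bg/H\le\eta_0^{1-p}+o_{\mathbb P}(1)$. Since $V_0/H\to1$, we get $V_t>\epsilon V_0$ with high probability. $\square$

### A.2 CG below the floor

For the rest of the CG analysis, $0<p<1$. Put
$$y_j=n^p\lambda_j=(n/j)^p,\qquad \|f\|_n^2=\frac{1-p}{n}\sum_{j=1}^ny_jE_j\,f(y_j)^2 .$$
Then $\|1\|_n^2=(1-p)n^{p-1}V_0\to1$ in probability. Rescaling the variable in (2) gives
$$T_{\rm CG}\le d\quad\Longleftrightarrow\quad\|r\|_n^2\le\epsilon\|1\|_n^2\ \text{ for some }r\in\mathcal P_d. \tag{4}$$
The substitution $y=u^{-p}$ shows that, for $\nu$-integrable $f$,
$$\int f\,d\nu=(1-p)\int_0^1u^{-p}f(u^{-p})\,du. \tag{5}$$

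**Proposition 6 (CG lower bound).** *If $0<p<1$, $\epsilon<F$ and $0<\beta<p/(2+2p)$, then $T_{\rm CG}>n^\beta$ with high probability.*

*Proof.* Put $\sigma=p/(1+p)$, so that $\sigma>2\beta$. Fix an integer $D\ge1$ with $D(\sigma-2\beta)>2$, and fix $\epsilon<\epsilon_1<\epsilon_2<F$.

**Step 1: fixed degree.** The sets
$$\Big\{s\in\mathcal P_{D-1}:\int_1^Ls^2\,d\nu\le\epsilon_2\Big\},\qquad L=2,3,\dots,$$
are compact and nested. A common element would satisfy $\int s^2d\nu\le\epsilon_2$. It would then have degree at most $K$, contradicting $\epsilon_2<F$. So one of the sets is empty, and we fix that $L$.

Let $\|\cdot\|_{n,L}$ be defined like $\|\cdot\|_n$, using only the terms with $y_j\le L$. Each entry of its Gram matrix on $1,y,\dots,y^{D-1}$ has variance $O(1/n)$, and its mean is a Riemann sum. By (5), this matrix converges in probability to the positive definite Gram matrix of $\nu|_{[1,L]}$. Hence, with high probability,
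$$\|s\|_{n,L}^2>\epsilon_1\qquad\text{for all }s\in\mathcal P_{D-1}. \tag{6}$$

**Step 2: reduction to fixed degree.** Put $d=\lfloor n^\beta\rfloor$, $J=\lceil n^\sigma\rceil$ and $R=y_J$. Since $p(1-\sigma)=\sigma$, we have $R\sim n^\sigma$ and $R\le J$. For $J\le j<n$,
$$y_j-y_{j+1}\le p\,y_j/j\le R/J\le1 .$$
As $y_n=1$, every point of $[0,R]$ is within distance one of a node $y_j\in[0,R]$. The constant in (3) is $\theta=2d^2/R=O(n^{2\beta-\sigma})$, so $n^2\theta^D\to0$.

With high probability, (6) holds, $\min_jE_j\ge n^{-2}$, and $\|1\|_n^2\le2$. Work on this event with $n$ large. Suppose that some $r\in\mathcal P_d$ satisfies $\|r\|_n^2\le\epsilon\|1\|_n^2$. Then
$$r(y_j)^2\le\frac{2n^3}{1-p}\le n^4\qquad\text{for every }j.$$
Write $\|\cdot\|_\infty$ for the maximum norm on $[0,R]$. The mean value theorem and (3) give $\|r\|_\infty\le n^2+\theta\|r\|_\infty$, so $\|r\|_\infty\le2n^2$. Applying (3) $D$ times gives
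$$\|r^{(D)}\|_\infty\le2n^2\theta^D\to0 .$$
The Taylor polynomial $s\in\mathcal P_{D-1}$ of $r$ at zero therefore satisfies $|r-s|\le2n^2(\theta L)^D$ on $[0,L]$. By the triangle inequality,
$$\|s\|_{n,L}\le\big(\sqrt\epsilon+2n^2(\theta L)^D\big)\,\|1\|_n .$$
The right side does not depend on $r$ and tends to $\sqrt\epsilon<\sqrt{\epsilon_1}$ in probability. By (6), with high probability no such $r$ exists. Now apply (4). $\square$

### A.3 CG at and above the floor

Let $0<p<1/3$, so that $K\ge1$, and put $\alpha=(2K+1)p$. The definition of $K$ gives
$$\frac12<\frac{2K+1}{2K+3}\le\alpha<1 .$$
Let $r\in\mathcal P_K$ attain $F$. Its degree is exactly $K$. Otherwise $r+t\,yr\in\mathcal P_K$ for all real $t$, and minimality would force $\int yr^2\,d\nu=0$. In particular the constant $1$ is not a minimizer, so $0<F<1$.

**Proposition 7 (CG upper bounds).** *Let $0<p<1/3$ and $F\le\epsilon<1$. Then $T_{\rm CG}=O_{\mathbb P}(1)$. If also $\epsilon>F$ or $p\le1/(2K+2)$, then $T_{\rm CG}\le K+1$ with high probability.*

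*Proof.* For $\ell\ge1$, use the polynomial $r(y)(1-n^{-p}y)^\ell$ in (4). This shows that $T_{\rm CG}\le K+\ell$ whenever
$$X=\sum_{j=1}^n y_j\big[(1-\lambda_j)^{2\ell}r(y_j)^2-\epsilon\big]E_j\le0 .$$
All constants below are independent of $n$ and $\ell$.

The coefficient of $E_j$ is $O(y_j^{2K+1})=O(n^\alpha j^{-\alpha})$. Since $2\alpha>1$, we have $\operatorname{Var}X=O(n^{2\alpha})$. For the mean, write
$$-\mathbb EX=(\epsilon-F)\sum_jy_j+\sum_jy_jr(y_j)^2\big[1-(1-\lambda_j)^{2\ell}\big]-\sum_jy_j\big[r(y_j)^2-F\big].$$
We bound the three terms in order.

- The first is at least $(\epsilon-F)n$.
- Since $\deg r=K$, there are $c>0$ and $\omega\in(0,1)$ with $r(y)^2\ge cy^{2K}$ for $y\ge\omega^{-p}$. So the second is at least $c\,n^\alpha S_{n,\ell}$, where
$$S_{n,\ell}=\sum_{j\le\omega n}j^{-\alpha}\big[1-(1-j^{-p})^{2\ell}\big].$$
- The third is $O(n^\alpha)$. Indeed, $y[r(y)^2-F]$ is a fixed linear combination of the powers $y^a$ with $1\le a\le2K+1$. For these, integral comparison gives $\sum_jy_j^a=n\int_0^1u^{-ap}du+O(n^{ap})$. The main terms cancel by (5), because $\int(r^2-F)\,d\nu=0$.

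Put $\Delta_{n,\ell}=(\epsilon-F)n^{1-\alpha}+cS_{n,\ell}$. By Chebyshev's inequality, there is a constant $C$ such that
$$\mathbb P(T_{\rm CG}>K+\ell)\le\frac{C}{(\Delta_{n,\ell}-C)^2}\qquad\text{whenever }\Delta_{n,\ell}>C. \tag{7}$$

The sum $S_{n,\ell}$ is nondecreasing in both indices, with supremum $\sum_{j\ge1}j^{-\alpha}=\infty$. A suitable fixed $\ell$ therefore makes (7) as small as desired for all large $n$. This proves $T_{\rm CG}=O_{\mathbb P}(1)$.

Finally, take $\ell=1$. If $\epsilon>F$, then $\Delta_{n,1}\to\infty$ because $\alpha<1$. If $p\le1/(2K+2)$, then $1-(1-\lambda)^2\ge\lambda$ on $[0,1]$ gives
$$S_{n,1}\ge\sum_{j\le\omega n}j^{-(2K+2)p}\to\infty .$$
In both cases the bound (7) tends to zero. $\square$

### A.4 Completion

*Proof of Theorem 1.* Since $\epsilon<1$, we have $T_{\rm CG}\ge1$ and hence $\rho_n\le T_{\rm RCD}/n$. Proposition 4 gives the rows $p>1$ and $p=1$. Propositions 4 and 6 give the third row. Each row implies $\rho_n\to0$ in probability; for $p=1$, take $a_n=\log n$.

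Now let $p<1/3$ and $\epsilon\ge F$. By Proposition 5, for every fixed $d\ge1$,
$$\mathbb P(\rho_n>\eta_0/d)\ge\mathbb P(T_{\rm CG}\le d)-o(1).$$
Proposition 7 gives items 1 and 3 with $d=K+1$; in item 3 the integer $K$ equals $K(p)$. It gives item 2 with $d$ sufficiently large. $\square$

## Appendix B. Proof details for the QRCP obstruction

### B.1 The construction

Fix $\delta\in(0,1)$ with $(1-\delta)^{-1}<H_*$. For $k\ge2$, put $c=\sqrt{\delta/(2k)}$. Define the upper triangular matrix $R\in\mathbb R^{k\times k}$ by
$$R_{jj}=\sqrt{1-2c^2j},\qquad R_{ij}=-c\quad(i<j).$$
For $i\le j$,
$$\sum_{t=i}^{k}R_{tj}^2=1-c^2(i+j). \tag{8}$$
Thus every column of $R$ has norm less than one, and $\|R\|_2^2\le\|R\|_F^2<k$. We may therefore define $S=(I-RR^T/k)^{1/2}$, which satisfies $\|S\|_2\le1$. With $m=\lfloor k/(1-\delta)\rfloor+1$, set
$$Q^T=\Big[\ \frac R{\sqrt k}\quad\underbrace{\frac S{\sqrt m}\ \cdots\ \frac S{\sqrt m}}_{m\text{ copies}}\ \Big],\qquad n=k(m+1).$$

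### B.2 Proof of the obstruction theorem

**Orthonormality.** We have $Q^TQ=RR^T/k+S^2=I$.

**Pivot order.** Each appended column has squared norm at most $1/m<(1-\delta)/k$. Suppose columns $1,\dots,i-1$ have been selected, where $1\le i\le k$. They span the first $i-1$ coordinate directions. By (8), column $j\in\{i,\dots,k\}$ has squared residual $(1-c^2(i+j))/k$. This is largest only at $j=i$, where it is at least $(1-\delta)/k$. So QRCP selects $1,\dots,k$ without ties, and $M=R^T/\sqrt k$ is nonsingular.

**Coherence.** Every row of $Q$ has squared norm less than $1/k$. For large $k$,
$$\mu(Q)\le\frac n{k^2}=\frac{m+1}k\le\frac1{1-\delta}+\frac2k<H_* .$$

**Conditioning.** Let $x=R^{-1}\mathbf e_k$. Since $0<R_{ii}\le1$, back-substitution gives $x_k\ge1$ and $x_i\ge c\sum_{j>i}x_j$ for $i<k$. Each step multiplies the tail sum by at least $1+c$. Hence
$$\|M^{-1}\|_2\ge\sqrt k\,\|x\|_2\ge\sum_jx_j\ge(1+c)^{k-1}=\exp\big((1+o(1))\sqrt{\delta k/2}\,\big).$$
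On the other hand, $\sqrt{k(n-k+1)}\le\sqrt{H_*}\,k^{3/2}$. The quotient exceeds $Bk^e$ for all sufficiently large $k$, which proves Theorem 2. $\square$
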